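\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\re}{Re}

\title[Characteristic polynomials beyond the fourth moment]{On the logarithm of the characteristic polynomial of an i.i.d.\ matrix beyond the fourth moment}
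\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Webb showed that the centered logarithm of the absolute value of the Ginibre characteristic polynomial converges to a Gaussian Free Field, constant part included, in Sobolev spaces of index $-s$ with $s>2$. We consider real or complex i.i.d.\ entries with a symmetric law and a finite moment of order $2+\epsilon$. If the fourth moment is infinite, we prove that the constant part diverges, but that the whole field converges to a log-correlated Gaussian field once half the logarithm of an explicit permanent is subtracted. The convergence holds for every $s>0$ and across the edge of the spectrum. For centered entries with a finite fourth moment, it holds without symmetry and without the subtraction.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to extend a theorem of Webb \cite{webb} to matrices whose entries may have an infinite fourth moment. Let $X$ be an $N\times N$ matrix with centered i.i.d.\ entries of variance $1/N$, and let $h_N(z)$ be $\log|\det(X-z)|$ minus its expectation. For the Ginibre ensemble, Rider and Vir\'ag \cite{rv} showed that $h_N$ converges to a Gaussian Free Field modulo constants. Webb identified the constant part and obtained weak convergence in a Sobolev space $\mathcal H^{-s}$ of the unit disk for $s>2$. He suggested that any $s>0$ might do.

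Much has since been learned about non-Gaussian entries. Cipolloni, Erd\H os, and Schr\"oder \cite{ces1,ces2} proved the central limit theorem for linear statistics, which gives the finite dimensional distributions of $h_N$. Convergence to multiplicative chaos is due to Cipolloni and Landon \cite{cl} in the subcritical case and to Cai, Fang, and Guo \cite{cfg} in the complex critical case. These results assume that all moments are finite, and that the entries are real or have $\E X_{11}^2=0$. For Sobolev convergence in the Wigner case, see \cite{clo}. Outside the disk two moments suffice, by a theorem of Bordenave, Chafa\"i, and Garc\'ia-Zelada \cite{bcg}. Inside the disk the limiting covariance contains the fourth moment, so something else has to happen when that moment is infinite. For Hermitian matrices, the fluctuations are then known to grow \cite{bm}.

We show that the divergence is carried by one explicit radial function. Assume that the entries have a symmetric law with a finite moment of order $2+\epsilon$. Let $\Sigma$ be the matrix $(|X_{ij}|^2)$, with the values below a fixed multiple of $1/N$ replaced by their conditional mean. Theorem \ref{th:main} states that
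\[
\log|\det(X-z)|-\tfrac12\log\per(\Sigma+|z|^2\Id)
\]
converges after centering to an explicit log-correlated Gaussian field. The convergence takes place in $H^{-s}$ for every $s>0$, which is the optimal range, on every disk $\{|z|<\varrho\}$ with $\varrho\ge1$. We deduce that for such laws $h_N$ itself converges if and only if the fourth moment is finite; otherwise already the constant part diverges. The theorem also covers every centered law with a finite fourth moment, symmetric or not, and then nothing has to be subtracted. In particular it contains Webb's theorem. Non-symmetric laws with an infinite fourth moment are in general not covered.

The permanent is the conditional expectation of $|\det(X-z)|^2$ given $\Sigma$, an identity which goes back to Godsil and Gutman \cite{gg}. We follow this conditional expectation while the columns are revealed one at a time. This is close in spirit to Girko's method of perpendiculars, used at the single point $z=0$ in \cite{nv,bpz,lssx}. As in those works and in \cite{tv2}, the last columns are replaced by Gaussian ones. We use neither Dyson Brownian motion nor existing local laws.

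We begin with the model and the results that we quote. We then introduce the martingale and a resolvent that describes its increments, and treat the first and the last columns separately. At the end we define the Gaussian field and prove convergence.

\section{The model, Sobolev spaces, and some known results}

\begin{definition}\label{def:model}
Let $\chi$ be a complex random variable with $\E|\chi|^2=1$ and $\E|\chi|^{2q}<\infty$ for some $q>1$. For $K\in(0,\infty]$ with $\Pp(0<|\chi|\le K)>0$, put
\[
\sigma^2=\begin{cases}|\chi|^2,&|\chi|>K,\\ \E(|\chi|^2\mid|\chi|\le K),&|\chi|\le K,\end{cases}
\qquad \mu=\E(|\chi|^2-\sigma^2)^2.
\]
We call $K$ admissible if $\E(\chi\mid\sigma)=0$ and $\mu<\infty$. Let $(\chi_{ij},\sigma_{ij})$ be independent copies of $(\chi,\sigma)$, let $X=N^{-1/2}(\chi_{ij})_{i,j\le N}$, and let $\cS$ be the $\sigma$-field generated by the $\sigma_{ij}$. We denote by $h_N(z)$ and $\rho_N(z)$ the variables
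\[
\log|\det(X-z)|\qquad\text{and}\qquad\tfrac12\log\per\big(\sigma_{ij}^2/N+|z|^2\delta_{ij}\big)_{i,j\le N},
\]
each minus its expectation, and we put $g_N=h_N-\rho_N$.
\end{definition}

\begin{remark}
If $\chi$ and $-\chi$ have the same law, every large finite $K$ is admissible. If $\E\chi=0$ and $\E|\chi|^4<\infty$, then $K=\infty$ is admissible, with $\sigma=1$, $\mu=\E|\chi|^4-1$, and $\rho_N=0$.
\end{remark}

We fix an admissible $K$ and take $q\le3/2$. Multiplying $\chi$ by a phase only rotates the plane, so we assume that $\tau=\E\chi^2\in[0,1]$. We write $\U$ for the unit disk and $\kappa=\kappa(z)=\max(1-|z|^2,0)$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the norm of $L^p(\Pp)$ is $\|\cdot\|_p$. Throughout, $N$ is large.

It is enough to consider $H^{-s}=H^{-s}(\C)$ for $0<s<1/2$. For real $\phi$, its norm is given by
\[
\|\phi\|_{-s}^2=\iint k_s(z-w)\phi(z)\phi(w)\,d^2z\,d^2w,\qquad 0\le k_s(z)\le C|z|^{2s-2}.
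\]
For functions supported in a fixed disk, $L^2$ embeds compactly in $H^{-s}$, and $L^p$ embeds continuously if $p>2/(1+s)$. Extension by zero maps the space $\mathcal H^s$ of \cite{webb} boundedly into $H^s$. Hence convergence of $1_\U g_N$ in $H^{-s}$ implies convergence in $\mathcal H^{-s}$.

Besides classical inequalities, we use the following three results.

\begin{theorem}[{\cite[Theorem 2.1]{tv}}]\label{th:tv}
For every $A$ there is a $B$ such that $\Pp(\|(X-z)^{-1}\|\ge N^B)=O(N^{-A})$, uniformly in $z\in\U$.
\end{theorem}

\begin{theorem}[\cite{pp}]\label{th:pp}
Let $Y$ be a determinantal random subset of a finite set, with a Hermitian kernel and $\E|Y|\le m$. If $\phi$ is $1$-Lipschitz for the Hamming distance, then $\Pp(|\phi(Y)-\E\phi(Y)|>t)\le5\exp(-t^2/(16(t+2m)))$.
\end{theorem}

\begin{theorem}[\cite{bcg}]\label{th:bcg}
Let $\mathsf q_N(v)=\det(1-vX)$ for $v\in\U$, and let $\Theta_j^{(N)}=\sum X_{i_1i_2}\cdots X_{i_ji_1}$, summed over distinct indices. Then $\E|\mathsf q_N(v)|^2\le(1-|v|^2)^{-1}$. Jointly in law, $\Theta_j^{(N)}\to\Theta_j$ for all $j$ and
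\[
\mathsf q_N(v)\to\sqrt{1-\tau v^2}\,\exp\Big(-\sum_{j\ge1}\Theta_jv^j/j\Big)
\]
locally uniformly. The $\Theta_j$ are independent centered complex Gaussians with $\E|\Theta_j|^2=j$ and $\E\Theta_j^2=j\tau^j$.
\end{theorem}

This is Theorem 1.2 and Lemmas 3.1--3.5 of \cite{bcg}. The joint convergence is obtained there for bounded entries, and the $L^2$ truncation of their Lemma 3.3 applies equally to the multilinear sums $\Theta_j^{(N)}$.

We also record some standard bounds for quadratic forms.

\begin{lemma}\label{le:quad}
Let $x$ be a column of $X$, let $x'\in\{x,\bar x\}$, and let $v$ and $B$ be deterministic. Then
\begin{gather*}
\|v^*x\|_{2q}\le\frac{C|v|}{\sqrt N},\qquad\Big\|\sum_{i\ne j}\bar x_iB_{ij}x_j'\Big\|_{2q}\le\frac{C\|B\|_\HS}N,\\
\|x^*Bx'-\E x^*Bx'\|_q\le C(\operatorname{rank}B)^{1/q}\|B\|/N.
\end{gather*}
Moreover, there is a $c_1\in(0,1)$ such that for nonzero $B\ge0$,
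\begin{equation}\label{eq:ball}
\Pp\big((x-v)^*B(x-v)<c_1\Tr B/N\big)\le C\exp(-c_1\Tr B/\|B\|).
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds follow from Burkholder's inequality. For the third, apply the von Bahr--Esseen inequality to the diagonal.

For \eqref{eq:ball}, choose $K'$ so that $\chi$ is not constant on $\{|\chi|\le K'\}$. Condition on the set $G=\{i:\sqrt N|x_i|\le K'\}$ and on the entries outside $G$. By Chernoff's bound we may assume that $\sum_{i\in G}B_{ii}\ge c\Tr B$. Then $\sqrt N|B^{1/2}(x-v)|$ has mean square at least $c\Tr B$. It is a convex $\|B\|^{1/2}$-Lipschitz function of bounded independent variables, so Talagrand's inequality gives the claim.
\end{proof}

\section{Representing $|\det(X-z)|^2$ as the endpoint of a martingale}

Fix $z\in\U\setminus\{0\}$ outside the countable set of points that are eigenvalues with positive probability for some $N$. Let $x_k$ be the columns of $X$, and put $f_k=ze_k$ and $y_k=x_k-f_k$. For $0\le n\le N$ we always write
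\[
m=N-n,\qquad D=\{n+1,\dots,N\},\qquad\omega=y_1\wedge\dots\wedge y_n.
\]
Let $\cF_n$ be generated by $x_1,\dots,x_n$, and let
\[
Z_n=\E\big(|\det(X-z)|^2\mid\cF_n\vee\cS\big).
\]
Expanding the determinant shows that $Z_0$ is the permanent of Definition \ref{def:model}. Thus $2g_N$ is the centered version of $\log(Z_N/Z_0)$.

Conjugation by a permutation preserves the law of $X$. Let $\cF_n^\circ$ and $\mathcal G_n$ consist of the events of $\cF_n$ and of $\cF_n\vee\cS$, respectively, that are invariant under the permutations of $D$. Both families increase with $n$. Passing to these smaller $\sigma$-fields replaces a quantity attached to the index $n+1$ by its average over $k\in D$.

Put $a=\frac12\operatorname{ess\,inf}\sigma^2\in(0,\frac12]$ and write $\sigma_{ik}^2=a+(1-a)b_{ik}$, so that $b_{ik}\ge a$ and $\E b_{ik}=1$. The squared determinant is a positive linear function of each $y_ky_k^*$. We obtain $Z_n$ by replacing $y_ky_k^*$, for $k\in D$, with
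\[
\Gamma_k=\frac aN\Id+f_kf_k^*+\sum_i\lambda_{ik}e_ie_i^*,\qquad\lambda_{ik}=\frac{(1-a)b_{ik}}N.
\]
We now expand in these three terms.

\begin{definition}
A configuration $\gamma$ is a partition $D=J\cup F\cup I$ together with an injection $\iota:I\to\{1,\dots,N\}$, whose image is denoted by $R$. Its weight is
\[
|J|!\,(a/N)^{|J|}\,|\omega\wedge f_F\wedge e_R|^2\prod_{k\in I}\lambda_{\iota(k)k},
\]
where $f_F=\bigwedge_{k\in F}f_k$ and $e_R=\bigwedge_{i\in R}e_i$. For a configuration of positive weight, $P_\gamma$ is the projection of rank $|J|$ onto the orthogonal complement of the factors of $\omega\wedge f_F\wedge e_R$.
\end{definition}

Since $\sum_i|\alpha\wedge e_i|^2=(N-j)|\alpha|^2$ for a $j$-vector $\alpha$, the weights sum to $Z_n$. Let $\pi$ be the resulting probability measure and $\langle\cdot\rangle$ its expectation. Revealing a column $k\in D$ multiplies $Z_n$ by
\begin{equation}\label{eq:S}
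1+\xi_k=y_k^*S_ky_k,\qquad S_k=\frac Na\Big\langle1_{k\in J}\frac{P_\gamma}{|J|}\Big\rangle.
\end{equation}
In sums over the steps of the martingale, $\xi_k$ and $S_k$ refer to $n=k-1$. From \eqref{eq:S} we get the deterministic relations
\begin{equation}\label{eq:pauli}
\Tr S_k\Gamma_k=1,\qquad\sum_{k\in D}\|S_k\|\le N/a.
\end{equation}
The second is a form of the Pauli bound for fermionic density matrices. Let $S_k^\iota$ be defined by \eqref{eq:S} with $\pi$ conditioned on $\iota$, including its domain $I$. It does not depend on the $b_{il}$ with $l\in D$. It satisfies $\sum_k\|S_k^\iota\|\le N/a$, and $\frac aN\Tr S_k^\iota+f_k^*S_k^\iota f_k=1$ for $k\notin I$.

\begin{lemma}\label{le:var}
Let $v_k=\E(\xi_k^2\mid\cF_n\vee\cS)$. For every integer $\ell\ge1$ we have $\|\sum_{k\in D}v_k\|_\ell\le C_\ell$, uniformly in $z$, $n$, and $N$.
\end{lemma}

\begin{proof}
The conditional variance of $|\chi|^2$ given $\sigma$ is bounded, and $\sigma_{ik}^2/N\le2\lambda_{ik}$. Hence
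\[
v_k\le\frac C{N^2}\sum_i(S_k)_{ii}^2+C\sum_i\lambda_{ik}|(S_kf_k)_i|^2+C\sum_{i\ne j}\lambda_{ik}\lambda_{jk}|(S_k)_{ij}|^2.
\]
By \eqref{eq:pauli}, the first terms have a bounded sum over $k$. The other two terms are convex in $S_k$, and we write $S_k$ as a mixture in two ways.

Let $S'$ and $P'$ be the matrices $S_k^\iota$ and $P_\gamma$ of the configuration obtained by moving $k$ to $J$. Comparing weights gives
\[
S_k=\langle S'/\Tr S'\Gamma_k\rangle=\langle P'/\Tr P'\Gamma_k\rangle.
\]
Indeed, given the restriction of $\iota$ to $I\setminus\{k\}$, the event $k\notin I$ has probability $1/\Tr S'\Gamma_k$. Given the whole configuration on $D\setminus\{k\}$, the events $k\in J$ and $\iota(k)=i$ have probabilities $\frac aN\Tr P'/\Tr P'\Gamma_k$ and $\lambda_{ik}P'_{ii}/\Tr P'\Gamma_k$.

Apply Jensen's inequality, and absorb one factor $1/\Tr$ into these conditional probabilities. We have $|(S'f_k)_i|^2\le S'_{ii}$ and $|P'_{ij}|^2\le P'_{ii}P'_{jj}$, and $\Tr P'\Gamma_k\ge a(|J|+1)/N$ if $k\in I$. The last two sums are therefore at most $\langle Y_k\rangle$ and $\langle Y_k'\rangle$, where
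\begin{align*}
Y_k&=1_{k\notin I}\min\Big(1,\frac1N\sum_ib_{ik}|(S_k^\iota f_k)_i|^2\Big),\\
Y_k'&=1_{k\in I}\min\Big(1,\frac1{a(|J|+1)}\sum_{j\ne\iota(k)}b_{jk}\frac{|P'_{\iota(k)j}|^2}{P'_{\iota(k)\iota(k)}}\Big).
\end{align*}
These variables lie in $[0,1]$. By Jensen's inequality it suffices to bound $\sum_{|B|=\ell}\E\langle\prod_{k\in B}Y_k\rangle$ for each $\ell$, and likewise for $Y'$.

Let $Z^B$ and $\langle\cdot\rangle_B$ be obtained by setting $b_{ik}=1$ for all $i$ and all $k\in B$. Then $Z_n\ge a^\ell Z^B$. For a fixed configuration, $Y_k$ and $Y_k'$ involve only variables $b_{ik}$ that do not occur in its weight. Integrating over the columns in $B$ gives
\begin{align*}
\E\Big\langle\prod_{k\in B}Y_k\Big\rangle&\le C_\ell\,\E\Big\langle\prod_{k\in B}1_{k\notin I}\|S_k^\iota\|/N\Big\rangle_B,\\
\E\Big\langle\prod_{k\in B}Y_k'\Big\rangle&\le C_\ell\,\E\big\langle1_{B\subset I}(|J|+1)^{-\ell}\big\rangle_B\le C_\ell'\,\E\big\langle1_{B\subset J}|J|^{-\ell}\big\rangle_B.
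\end{align*}
In the last step we summed over $\iota|_B$, using $\sum_ie_ie_i^*=\Id$. The weights contributing to the two final expressions do not involve the $b_{ik}$ with $k\in B$. Also, by Jensen's inequality, $1/Z^B$ is at most the mean of $1/Z_n$ over these variables. We may thus drop the subscript $B$. The sums over $B$ are then bounded, because $\sum_k\|S_k^\iota\|/N\le1/a$ and $\sum_k1_{k\in J}/|J|\le1$.
\end{proof}

This gives a rough bound that is valid up to the edge.

\begin{lemma}\label{le:crude}
For every $\ell$ and all $n\le N$,
\[
\int_\U\E|\log(Z_N/Z_n)|^\ell\,d^2z\le C_\ell(\log N)^{5\ell}.
\]
\end{lemma}

\begin{proof}
Put $H=\log^4N$. We first show that for any $A$, with probability $1-O(N^{-A})$, all steps satisfy $\log(1+\xi_k)\ge-H$.

We may assume that $\max|\chi_{ij}|\le N^{A+1}$. Then $\Gamma_k\le N^C\Id$, so $\pi(B\subset J)\ge N^{-C|B|}$ for every $B\subset D$. If $m\ge\log^2N$, take $B\ni k$ of size $\lceil\log^2N\rceil$. Then
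\[
S_k\ge N^{-C|B|}\big\langle P_\gamma/|J|\bigm|B\subset J\big\rangle.
\]
The last matrix is independent of $x_k$, has trace one, and has norm at most $1/|B|$, so \eqref{eq:ball} applies. If $m<\log^2N$, then $Z_n$ is within a factor $N^{Cm}$ of $|\omega|^2$. Each step multiplies $|\omega|$ by at least $\|(X-z)^{-1}\|^{-1}$, so Theorem \ref{th:tv} applies.

The exceptional event is harmless, since all moments of $\log Z_n$ under $d^2z\,d\Pp$ are polynomially bounded. This follows from $\E Z_n\le C^N$, from Jensen's inequality, and from the bound $C_\ell N\log(2+\|X\|)$ for the $L^\ell(\U)$ norm of $\log|\det(X-z)|$.

By Lemma \ref{le:var}, $\mathcal A=\sum_k\E(\xi_k^2\mid\mathcal G_{k-1})$ satisfies $\|\mathcal A\|_\ell\le C_\ell\sum_m1/m\le C_\ell\log N$. Put $\phi(\xi)=\max(\log(1+\xi),-H)$. Then $e^{-\phi(\xi)/H}\le1-\xi/H+C\xi^2$ for all $\xi\ge-1$, and hence
\[
\E\exp\Big(-H^{-1}\sum_{k>n}\phi(\xi_k)-C\mathcal A\Big)\le1.
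\]
This bounds the negative part of $\log(Z_N/Z_n)$. The positive part is controlled by $\E(Z_N/Z_n)=1$.
\end{proof}

\section{A resolvent on the complement of the revealed columns}

Let $m_0=\lceil N^{\delta_1}\rceil$, $n_0=N-m_0$, and $L=N^{\delta_2}$. Below, the exponents in $m^{-c}$, $N^{-c}$, $m^C$, and $L^C$ may change from line to line, but depend only on $q$. We choose $\delta_1$ small and then $\delta_2$ much smaller. In this way $m_0^C$ is absorbed by $N^{-c}$, and $L^C$ is absorbed by $m^{-c}$ when $m\ge m_0$. Put
\[
\U_N=\{z:\kappa(z)\ge1/L,\ |\operatorname{Im}z|\ge1/L\}.
\]
We call $z,w\in\U_N$ \emph{separated} if $|z-w|\ge1/L$ and $|z-\bar w|\ge1/L$. From now until Section \ref{sec:conv}, all points lie in $\U_N$ and $n\le n_0$.

We write $Y\approx Y'$ if $\Pp(|Y-Y'|>m^{-c})\le Cm^{-c}$, uniformly in the points and indices. If also $\|Y-Y'\|_p\le L^C$, then H\"older's inequality gives $\|Y-Y'\|_{p'}\le Cm^{-c}$ for $p'<p$. In particular, such relations may be averaged over an index when $p>1$.

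\begin{definition}
Let $\cK_n=\{y_1,\dots,y_n\}^\perp$, let $Q$ be the coordinate projection onto $D$, and put $\Lambda_n(u)=u+|z|^2Q$ for $u>0$. Let $W_n(u)$ be the inverse of the compression of $\Lambda_n(u)$ to $\cK_n$, extended by zero. When $u$ is omitted, it equals $\kappa m/N$, and $W=W_n$.
\end{definition}

For any $u$ we have
\begin{equation}\label{eq:basic}
v^*Wv=\max_{0\ne y\in\cK_n}\frac{|v^*y|^2}{y^*\Lambda y},\qquad W\Lambda W=W,\qquad\Tr\Lambda W=m.
\end{equation}
Hence $\|W\|\le1/u$, $\|zWQ\|\le u^{-1/2}$, and $|z|^2\|QWQ\|<1$. Also $W(u')-W(u)=(u-u')W(u)W(u')$. Thus a small relative change of $u$ multiplies $W$ by a commuting factor that is equally close to the identity.

Let us compute the effect of revealing a column. Write $V=W_n(u)$, $x=x_{n+1}$, $f=f_{n+1}$, $y=x-f$, and
\[
p=f^*Vf,\qquad\beta=f^*Vx,\qquad g=x^*Vx,\qquad\Delta=|1-\beta|^2+(1-p)(g-1).
\]
The inverse of the compression of $\Lambda_{n+1}(u)$ to $\cK_n$ is $\tilde V=V+Vff^*V/(1-p)$, and $W_{n+1}(u)=\tilde V-\tilde Vyy^*\tilde V/y^*\tilde Vy$. Since $y^*\tilde Vy=\Delta/(1-p)$, we find
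\begin{gather}
W_{n+1}(u)=V-\frac1\Delta V\big[(1-p)xx^*-(1-\beta)fx^*-(1-\bar\beta)xf^*-(g-1)ff^*\big]V,\label{eq:update}\\
y^\vee:=\tilde Vy/y^*\tilde Vy=\Delta^{-1}V\big((1-p)x-(1-\beta)f\big).\label{eq:dual}
\end{gather}
The next lemma says that $W_n$ is nearly a martingale. We put $r=(1+q)/2$.

\begin{lemma}\label{le:one}
There is an event $\cE_n\in\cF_n$ of probability $1-O(m^{-c})$ on which $\Tr W_n(u)=N$ has a solution $u_n$ with $\kappa_n=Nu_n/m\in[\kappa/2,2\kappa]$. Moreover, for every $i$,
\[
\kappa_n\approx\kappa,\qquad W_{ii}\approx1,\qquad\E(W_{ii}^r;\cE_n)\le C.
\]
If $n_1\le n$ and $A$ is the matrix $W_{n_1}$ at any point of $\U_N$, or its complex conjugate, then $\E(\Tr AW_n/\Tr AW_{n_1};\cE_n)\le C$, where $0/0=0$.
\end{lemma}

\begin{proof}
We have $u_0=\kappa$ and $W_0=\Id$. For $A\ge0$ put $\varphi_n=\Tr AW_n(u_n)$. Suppose that $\kappa_n\in[\kappa/2,2\kappa]$, condition on $\cF_n$, and let $k=n+1$. We use \eqref{eq:update} at
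\[
u'=u_n-(1-p_k)/N,\qquad p_k=f_k^*W_n(u_n)f_k.
\]
The resolvent identity gives $\Tr AV=\varphi_n+\frac{1-p}N\Tr AV^2+O(L^2m^{-2}\varphi_n)$.

By Lemma \ref{le:quad}, $\delta=|g-1|+|\beta|$ satisfies $\|\delta\|_q\le Cm^{-c}$. Call the step regular if $g\ge c_1$ and $|\beta|\le c_1/4$. This fails with probability $O((L/m)^q)=O(m^{-1-c})$. On a regular step $\Delta\ge c_1/2$, and $\Tr AW_{n+1}(u')=\varphi_n(1+\mathsf m+\mathsf e)$, where
\begin{align*}
\varphi_n\mathsf m&=(1-p)\big(N^{-1}\Tr AV^2-x^*VAVx\big)+2\re x^*VAVf,\\
|\mathsf e|&\le C\min(1,\delta)\,x^*VAVx/\varphi_n+C\delta\varepsilon_k+CL^2m^{-2},
\end{align*}
and $\varepsilon_k=f_k^*VAVf_k/\varphi_n$. The variable $\mathsf m$ is centered, and $\|x^*VAVx\|_q\le CL\varphi_n/m$. Therefore
\begin{equation}\label{eq:me}
\|\mathsf m\|_r\le L^C\big(m^{-1}+(\varepsilon_k/m)^{1/2}\big),\qquad\|\mathsf e1_{\rm regular}\|_r\le m^{-c}(m^{-1}+\varepsilon_k).
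\end{equation}
If $\varepsilon_k$ is defined in the same way for every $k\in D$, then $\sum_k\varepsilon_k\le3$. Indeed, with $W_n(u_n)$ in place of $V$ the sum is at most $1$ by \eqref{eq:basic}, and this replacement changes $\varepsilon_k^{1/2}$ by $O(L/m)$.

Now take $A=\Id$. Then $\varepsilon_k\le CL/m$, and Lemma \ref{le:quad} gives $\|\mathsf m\|_r\le m^{-1-c}$. So $N^{-1}\Tr W_{n+1}(u')-1$ is $O(m^{-1-c})$ in $L^r$ on a regular step. It is always $O(L/m)$, because \eqref{eq:update} is an update of rank two. By Cauchy--Schwarz, $\partial_u(N/\Tr W_{n+1}(u))\ge N/m$. Hence $u_{n+1}$ exists, and $N(u_{n+1}-u')$ is always $O(L)$ and is $O(m^{-c})$ in $L^r$ on a regular step. For general $A$, the effect of passing from $u'$ to $u_{n+1}$ can thus be included in $\mathsf e$ without changing \eqref{eq:me}.

Let $\cE_n$ be the event that the first $n$ steps are regular and that $\kappa_1,\dots,\kappa_n$ lie in $[\kappa/2,2\kappa]$. We freeze $\kappa_n$ and $\varphi_n$ just before the first irregular step, or upon leaving this interval. Before that time,
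\[
(m-1)(\kappa_{n+1}-\kappa_n)=\kappa_n-(1-p_k)+N(u_{n+1}-u').
\]
By \eqref{eq:basic}, the average of $1-p_k$ over $D$ equals $\kappa_n$. In the filtration $\cF_n^\circ$, the frozen process therefore has increments $O(L/m)$ and drift $O(m^{-1-c})$. Doob's inequality gives $\Pp(\cE_n^c)=O(m^{-c})$ and $\kappa_n\approx\kappa$.

By \eqref{eq:me}, both the conditional mean and the conditional $r$-th absolute moment of $\varphi_{n+1}/\varphi_n-1$ are $O(m^{-c}(m^{-1}+\varepsilon_k))$. Take $A=e_ie_i^*$. Averaging over the permutations of $D\setminus\{i\}$ replaces $\varepsilon_k$ by $O(1/m)$, except in the single step $k=i$. Using $(1+x)^r\le1+rx+C|x|^r$, we obtain
\[
\E\varphi_n=1+O(m^{-c}),\qquad\E\varphi_n^r\le1+O(m^{-c}).
\]
Strict convexity of $x^r$ gives $\varphi_n\approx1$. For the last assertion, normalize $A$ so that $\varphi_{n_1}=1$ and repeat this argument from time $n_1$, averaging over all permutations of $D$. Finally, $\kappa_n\approx\kappa$ and $\kappa_n\in[\kappa/2,2\kappa]$ allow us to replace $u_n$ by $\kappa m/N$.
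\end{proof}

In particular,
\begin{equation}\label{eq:diag}
N^{-1}\sum_i|W_{ii}-1|\approx0.
\end{equation}

We turn to products of two resolvents. Put $t=n/N$ and $\eta=1-t$. In the rest of this section the subscripts $1,2$ label two points. Let $z_1=z$, let $W_1$ be the matrix $W$ at $z$, and consider two cases:
\begin{itemize}
\item $z_2=w$, $W_2$ is the matrix $W$ at $w$, $x_l'=x_l$, and $\theta=1$;
\item $z_2=\bar w$, $W_2$ is the conjugate of that matrix, $x_l'=\bar x_l$, and $\theta=\tau$.
\end{itemize}
In both cases $W_2$ is built from $z_2$ and the columns $x_l'$, and $\E x_lx_l'^*=\theta\Id/N$. Define
\begin{equation}\label{eq:D}
\cD_t^\theta(z_1,z_2)=|1-t\theta z_1\bar z_2|^2-t\theta^2\kappa(z_1)\kappa(z_2).
\end{equation}
Expanding shows that $\cD_t^1=t|z_1-z_2|^2+\eta(1-t|z_1z_2|^2)$ and that $\cD_t^\theta\ge\theta\cD_t^1+(1-\theta)^2$. Hence $\cD_t^\theta\ge c|z_1-z_2|^2$.

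\begin{lemma}\label{le:two}
Let $T=\frac\eta N\Tr W_1W_2$ and $B=\frac1N\Tr QW_1W_2$. If $z,w$ are separated or equal, then
\[
T\approx\eta/\cD_t^\theta(z_1,z_2),\qquad B\approx(1-t\theta z_1\bar z_2)T.
\]
\end{lemma}

\begin{proof}
Both $T$ and $B$ are $O(L^C)$. For $l\le n$, let $V_1,V_2$ be the matrices obtained by moving $l$ to $D$ while keeping $u$ fixed. Put $B_l=\eta(V_1V_2)_{ll}$, which is also $O(L^C)$. This move changes $W$ and $WQ$ by matrices of bounded rank, so it changes $T$ and $B$ by $O(L^C/m)$.

Write $x,x',e$ for $x_l,x_l',e_l$, and $\kappa_j=\kappa(z_j)$. By Lemmas \ref{le:quad} and \ref{le:one}, we have $p\approx|z_j|^2$, $\beta\approx0$, and $g\approx1$ in \eqref{eq:update}, and also $x'^*V_2x\approx\theta$ and $e^*V_2x\approx0$. Up to errors $\approx0$ in the scalar coefficients, \eqref{eq:update} and \eqref{eq:dual} give
\begin{gather*}
W_1e=V_1(e+\bar z_1x),\qquad W_2e=V_2(e+\bar z_2x'),\qquad y_l^\vee=V_1(\kappa_1x-z_1e),\\
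W_2y_l=V_2\big(x-(\theta\kappa_2+z_1\bar z_2)x'+(\theta z_2-z_1)e\big).
\end{gather*}
Here $y_l$ and $y_l^\vee$ belong to $z_1$. Lemma \ref{le:quad} now yields
\begin{align}
\eta(W_1W_2)_{ll}&\approx B_l+\theta z_1\bar z_2T,\label{eq:l1}\\
\eta(y_l^\vee)^*W_2y_l&\approx\kappa_1(1-\theta^2\kappa_2-\theta z_1\bar z_2)T+(|z_1|^2-\theta\bar z_1z_2)B_l.\label{eq:l2}
\end{align}

These relations may be averaged over $l$. To see this, work on the events $\cE_n$ of both points. The left side of \eqref{eq:l1} is at most $L((W_1)_{ll}(W_2)_{ll})^{1/2}$ in modulus. Next, $\eta|y_l^\vee|^2\le L/y_l^*\tilde V_1y_l$. Since $\Tr\tilde V_1\ge\Tr W_1\ge N/2$, this is $O(L)$ for all $l$ outside an event of probability $O(Ne^{-m^c})$, by \eqref{eq:ball}. Finally, $\eta|W_2y_l|^2\le2L(x^*\tilde V_2x+(W_2)_{ll})$. So both left sides are $O(L^C)$ in $L^r$ on a common event of probability $1-O(m^{-c})$.

Let $Y=(1-t\theta z_1\bar z_2)T-B$. Since $T=\eta B+N^{-1}\sum_{l\le n}\eta(W_1W_2)_{ll}$, relation \eqref{eq:l1} gives $Y\approx N^{-1}\sum_{l\le n}(B_l-B)$. Thus
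\[
\E|Y|^2=N^{-1}\sum_{l\le n}\E\,\bar Y(B_l-B)+O(m^{-c}).
\]
In the $l$-th term, replace $Y$ by its version for $D\cup\{l\}$, and $B$ by the average of $\eta(V_1V_2)_{jj}$ over $j\in D\cup\{l\}$. This costs $O(L^C/m)$, and the term then vanishes by symmetry. Hence $Y\approx0$ and $N^{-1}\sum_{l\le n}B_l\approx tB$.

If $w=z$ in the first case, \eqref{eq:basic} gives $\kappa T+|z|^2B=\Tr W/N\approx1$. Thus $T\approx1/(1-t|z|^4)$, as claimed.

Otherwise $\cD_t^\theta\ge cL^{-2}$, and we use the identity
\[
\Id=\Lambda_1W_1+\sum_{l\le n}y_l(y_l^\vee)^*.
\]
It is checked by applying both sides to $y_1,\dots,y_n$ and to $\Lambda_1\cK_n$. Multiply it by $\eta W_2/N$, take the trace, and use \eqref{eq:l2}. The result is
\[
\eta\approx\kappa_1(1-t\theta^2\kappa_2-t\theta z_1\bar z_2)T+(|z_1|^2-t\theta\bar z_1z_2)B\approx\cD_t^\theta T.\qedhere
\]
\end{proof}

We can now define the increments that will replace the $\xi_k$. For $k=n+1$ and $x=x_k$, let
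\begin{gather*}
\zeta_k'=\kappa\sum_{i\ne j}\bar x_iW_{ij}x_j-2\re f_k^*Wx,\qquad d_k=\frac1N\sum_i(|\chi_{ik}|^2-\sigma_{ik}^2),\\
\zeta_k=\zeta_k'+\kappa d_k.
\end{gather*}
They are $\cF_k^\circ$-measurable and centered given $\cF_{k-1}\vee\cS$. They satisfy
\begin{equation}\label{eq:zmom}
\|\zeta_k'\|_{2q}\le C(\kappa m)^{-1/2},\qquad\E d_k^2=\mu/N,
\end{equation}
also conditionally on $\cF_{k-1}$. The variables $Nd_k^2$ are uniformly integrable. Put
\begin{equation}\label{eq:C}
\cC_t(z,w)=-\log\cD_t^1(z,w)-\log\cD_t^\tau(z,\bar w)+t(\mu-1-\tau^2)\kappa(z)\kappa(w).
\end{equation}

\begin{corollary}\label{co:cov}
If $z,w$ are separated or equal, then
\[
m\,\E(\zeta_k(z)\zeta_k(w)\mid\cF_n^\circ)\approx\eta\,\partial_t\cC_t(z,w),\qquad m\,\E(\zeta_k'd_k\mid\cF_n^\circ)\approx0.
\]
\end{corollary}

\begin{proof}
The off-diagonal quadratic terms are orthogonal to the linear terms and to $d_k$. By \eqref{eq:diag}, each of the two cases contributes
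\[
\theta^2\kappa(z)\kappa(w)(T-\eta)+2\theta\re(\bar z_1z_2B)\approx-\eta\,\partial_t\log\cD_t^\theta-\eta\theta^2\kappa(z)\kappa(w)
\]
to $m\E(\zeta_k'(z)\zeta_k'(w)\mid\cF_n^\circ)$. The term $d_k^2$ supplies $\mu$. If $\mathbf 1$ is the vector of ones, then $|\E(\zeta_k'd_k\mid\cF_n)|\le CN^{-3/2}|f_k^*W\mathbf 1|$. By \eqref{eq:basic}, the average of this over $k\in D$ is $O(LN^{-1/2}/m)$.
\end{proof}

\section{The first $n_0$ columns}

The matrix $S_k$ depends on the large entries of all unrevealed columns, while $W$ does not. We now show that this dependence is negligible. The reason is that it changes $\pi$ by a density of size $e^{o(m)}$, whereas the relevant observables concentrate at speed $m$.

\begin{lemma}\label{le:SW}
For $k\in D$,
\[
\E\big(N^{-2}\|S_k-\kappa W\|_\HS^2+N^{-1}|(S_k-W)f_k|^2\big)\le Cm^{-1-c}.
\]
\end{lemma}

\begin{proof}
Regard $\mathbf S=(S_k/N,S_kf_k/\sqrt N)_{k\in D}$ as a vector in a Euclidean space. It is bounded by \eqref{eq:pauli}, and $\mathbf W=(\kappa W/N,Wf_k/\sqrt N)_{k\in D}$ is $O(L)$. By symmetry it suffices to show that $|\mathbf S-\mathbf W|\approx0$. We condition on $\cF_n$ and assume $\cE_n$. Let $\bar\pi$, $\bar Z_n$, $\bar{\mathbf S}$ be the objects obtained by setting $b_{ik}=1$ for all $i$ and all $k\in D$. Put $\epsilon=(q-1)/2$.

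\emph{The density.} As laws of $(J,F,I,R)$, we have $d\pi/d\bar\pi=\mathsf w/\bar\pi(\mathsf w)$, where $\mathsf w=\per(b_{ik})_{i\in R,k\in I}/|I|!$. Reveal the columns of this permanent one at a time. When $j$ columns remain, its conditional expectation is multiplied by a convex combination of independent variables $b_{ik}$ with coefficients at most $1/j$. This factor is at least $a$, has mean one, and has $q$-th central moment $O(j^{1-q})$. It follows that
\[
\E\mathsf w^q\le\exp(Cm^{1-2\epsilon}),\qquad\E\log^-\mathsf w\le Cm^{1-2\epsilon}.
\]
By Jensen's and Markov's inequalities, with probability $1-O(m^{-c})$,
\begin{equation}\label{eq:dens}
\|d\pi/d\bar\pi\|_{L^q(\bar\pi)}\le\exp(m^{1-\epsilon}).
\end{equation}
We assume this from now on.

\emph{Concentration.} Define $\pi_u$ by giving $(F,R)$ a probability proportional to
\[
|\omega\wedge f_F\wedge e_R|^2(au)^{m-|F|-|R|}((1-a)u)^{|R|},
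\]
and letting $I$ consist of the first $|R|$ elements of $D\setminus F$ in an independent uniform ordering of $D$. The pair $(F,R)$ is determinantal. By Cauchy--Binet, its normalizing constant is $|\omega|^2\det\Lambda(u)|_{\cK_n}$, where the restriction denotes compression. Also $\pi_{u_n}(|J|)=aNu_n$ and $\pi_{u_n}(|I|)=(1-a)Nu_n$. Euler's integral for the factorial gives
\[
\bar\pi=\int\pi_u\,\nu(du),\qquad\nu(du)=\bar Z_n^{-1}|\omega|^2Ne^{-Nu}\det\Lambda(u)|_{\cK_n}\,du.
\]
The density of $\nu$ is log-concave with mode $u_n$. On $[u_n/2,2u_n]$, the second derivative of its logarithm is $-\Tr W(u)^2\le-N^2/(4m)$. So the set $|u/u_n-1|>m^{-\epsilon/4}$ has $\nu$-measure at most $\exp(-m^{1-\epsilon/2}/L^C)$. On its complement, $\pi_u\le\exp(Cm^{1-\epsilon/4})\pi_{u_n}$.

Let $\phi$ be a $1$-Lipschitz function of the sets $F,I,R$. Theorem \ref{th:pp} for $(F,R)$ and Azuma's inequality for the ordering show that the event
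\[
|\phi-\pi_{u_n}(\phi)|>m^{1-\epsilon/10}
\]
has $\pi_{u_n}$-probability at most $C\exp(-cm^{1-\epsilon/5})$. Its $\bar\pi$-probability is then at most $\exp(-m^{1-2\epsilon/3})$. By \eqref{eq:dens} and H\"older's inequality,
\begin{equation}\label{eq:conc}
(\pi+\bar\pi)\big(|\phi-\pi_{u_n}(\phi)|>m^{1-\epsilon/10}\big)\le e^{-\sqrt m}
\end{equation}
holds simultaneously for all such $\phi$.

\emph{An observable with mean close to $\mathbf S$.} Let $\Lambda'(v)$ be the compression of $v+\sum_{k\in D\setminus I}f_kf_k^*$ to $\cK_n\cap\{e_i:i\in R\}^\perp$. Let $W'(v)$ be its inverse and $p_k'=f_k^*W'f_k$. Sum over $J,F$ by Euler's integral, and use the identity $|y|^2\det(A|_{y^\perp})=\det A\cdot y^*A^{-1}y$. For $k\notin I$ this gives
\begin{equation}\label{eq:Siota}
S_k^\iota=\int\big[(1-p_k')W'+W'f_kf_k^*W'\big]\nu'(dv),\qquad S_k^\iota f_k=\int W'f_k\,\nu'(dv),
\end{equation}
where the probability measure $\nu'$ is proportional to $e^{-Nv/a}\det\Lambda'(v)\,dv$.

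Under $\nu'$, the variable $Nv/a$ is a mixture of Gamma$(|J|+1)$ laws. The bracket in \eqref{eq:Siota} lies between $0$ and $W'$, and $\frac aN\Tr W'\,d\nu'$ is the corresponding mixture of Gamma$(|J|)$ laws over $J\ne\emptyset$. Apply \eqref{eq:conc} to $|J|$. After averaging over $\iota$, the region $|v/(a^2u_n)-1|>m^{-c}$ contributes less than any power of $1/N$. On the remaining region we may replace $v$ by $a^2u_n$. The term of rank one in the bracket contributes $O(L^Cm^{-1/2})$ to the first components of $\mathbf S$.

Therefore $\mathbf S=\pi(\Xi)+O(m^{-c})$ and $\bar{\mathbf S}=\bar\pi(\Xi)+O(m^{-c})$, where
\[
\Xi(I,R)=\big(1_{k\notin I}(1-p_k')W'/N,\ 1_{k\notin I}W'f_k/\sqrt N\big)_{k\in D}\quad\text{at }v=a^2u_n.
\]
The components of $\bar{\mathbf S}$ are also given directly by \eqref{eq:Siota} with $a=1$, $I=\emptyset$, and $\nu'=\nu$. The same argument, with $|J|+|I|$ in place of $|J|$, lets us set $u=u_n$ there. Lemma \ref{le:one} then gives $|\bar{\mathbf S}-\mathbf W|\approx0$.

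\emph{Comparison of the two means.} Let $Q'$ be the coordinate projection onto $D\setminus I$. Adding an element to $I$ or $R$ changes $W'$, $zW'Q'$, and $|z|^2Q'W'Q'$ by matrices of bounded rank. Their norms are $O(1/v)$, $O(v^{-1/2})$, and $O(1)$, respectively. Since $W'$ has rank at most $m$, the scalar product of $\Xi(I,R)$ with any fixed $\Xi(I',R')$ is an $O(L^C/m)$-Lipschitz function of $(I,R)$. So is its scalar product with $\pi(\Xi)-\bar\pi(\Xi)$. Applying \eqref{eq:conc} to this function gives $|\pi(\Xi)-\bar\pi(\Xi)|^2=O(m^{-c})$.
\end{proof}

\begin{proposition}\label{pr:first}
There are deterministic functions $c_N$ such that
\[
\int_{\U_N}\E\Big|\log\frac{Z_{n_0}}{Z_0}-\sum_{k\le n_0}\zeta_k-c_N(z)\Big|^2d^2z\to0.
\]
\end{proposition}

\begin{proof}
We first show that the martingale differences $\epsilon_k=\xi_k-\zeta_k$ satisfy
\begin{equation}\label{eq:eps}
\E\epsilon_k^2\le Cm^{-1-c}.
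\end{equation}
Normalize $\hat S=\lambda S_k$ by $\Tr\hat S(\Id/N+f_kf_k^*)=1$. Then $\hat S$ does not depend on column $k$. The factor $\lambda=\Tr\hat S\Gamma_k$ is at least $a$ and has mean one given the other columns. Jensen's inequality and \eqref{eq:pauli} give $\E\|\hat S\|\le\E\|S_k\|\le N/(am)$. By the von Bahr--Esseen inequality,
\[
\E|\lambda-1|^q\le C\E\sum_i(\hat S_{ii}/N)^q\le Cm^{1-q}.
\]
Since $\lambda\le2$ with conditional probability at least $1/2$, Lemma \ref{le:SW} also holds for $\hat S$. By independence, $\E(\lambda\xi_k-\zeta_k)^2$ is at most a constant times the expectation of
\[
N^{-2}\|\hat S-\kappa W\|_\HS^2+N^{-1}|(\hat S-W)f_k|^2+N^{-2}\sum_i(W_{ii}-1)^2.
\]
This is $O(m^{-1-c})$, by \eqref{eq:diag} and $W_{ii}\le LN/m$. If $K=\infty$, then $\lambda=1$. If $K<\infty$, then $\|\zeta_k\|_{2q}\le L^Cm^{-1/2}$, and H\"older's inequality bounds $(\lambda^{-1}-1)\zeta_k$. This proves \eqref{eq:eps}.

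The summands of $Nd_k$ are at least $-1$, so $d_k\ge-1$ and $\Pp(d_k<-1/6)\le e^{-cN}$. By \eqref{eq:zmom} and \eqref{eq:eps}, we have $\xi_k\ge-1/2$ for all $k\le n_0$ with probability $1-O(m_0^{-c})$. Extend $\log(1+x)$ from $[-1/2,\infty)$ to a function $\phi$ on $\R$ whose first three derivatives are bounded. Taylor's formula at $\kappa d_k$ gives
\[
\phi(\xi_k)=\phi(\kappa d_k)+\zeta_k'+\epsilon_k-Y_k+\mathsf e_k,\qquad Y_k=\tfrac12\zeta_k'^2+\kappa d_k\zeta_k',
\]
where, with $s_k=|\zeta_k'|+|d_k|$,
\[
|\mathsf e_k|\le C\big(\epsilon_k^2+|\epsilon_k|s_k+|\zeta_k'|s_k\min(1,s_k)\big).
\]
For $p=2q/(q+1)>1$ we have $\|\zeta_k's_k\|_p\le L^C/m$. Hence $\E|\mathsf e_k|\le Cm^{-1-c}$. The sum $\sum\epsilon_k$ is $O(m_0^{-c})$ in $L^2$. By the von Bahr--Esseen inequality, $\sum(Y_k-\E(Y_k\mid\cF_{k-1}^\circ))$ is $O(m_0^{-c})$ in $L^p$. By Corollary \ref{co:cov}, $\E(Y_k\mid\cF_{k-1}^\circ)$ is deterministic up to $O(m^{-1-c})$ in $L^1$. We conclude that
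\[
\log(Z_{n_0}/Z_0)-\sum_{k\le n_0}\big(\zeta_k'+\phi(\kappa d_k)-\E Y_k\big)
\]
is $O(m_0^{-c})$ with probability $1-O(m_0^{-c})$.

Its norm in $L^{2q}(\U_N\times\Pp)$ is $O(L^C)$. This follows from Lemma \ref{le:crude}, from Burkholder's inequality, and from Rosenthal's inequality with $|\phi(\kappa d_k)|^{2q}+|\phi(\kappa d_k)-\kappa d_k|\le Cd_k^2$. So it tends to zero in $L^2$. Finally, the variance of $\sum_k(\phi(\kappa d_k)-\kappa d_k)$ is at most $CN\E\min(d_1^2,d_1^4)$, which tends to zero uniformly in $z$.
\end{proof}

\section{The last $m_0$ columns}

In this section $n=n_0$ and $m=m_0$. The remaining columns make a large contribution at each point, but we shall see that it averages out in space. We begin with a Gaussian computation. The double integral below is the value at the origin of the known correlation kernel of the noncentral Wishart ensemble; see \cite{fl}.

\begin{lemma}\label{le:gauss}
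Let $G$ be an $m\times m$ matrix of independent standard complex Gaussians, and let $\|A\|\le\sqrt N$. Suppose that $\Psi(v)=\log\det(v+AA^*)-v$ has a critical point $v_*\ge m/(2L)$. Then
\[
\E\log|\det(G-A)|^2-\log\int_0^\infty e^{\Psi(v)}dv=c_m+\tfrac12\log|\Psi''(v_*)|+O(m^{-1/4}),
\]
where $c_m$ is bounded and depends only on $m$.
\end{lemma}

\begin{proof}
Write $\Phi(\Omega)$ for the expectation, where $\Omega=AA^*$. By continuity we may assume that the eigenvalues $\omega_j$ of $\Omega$ are distinct. The squared singular values of $G-A$ have joint density proportional to $\det(x_i^{j-1})\det(\phi_{\omega_j}(x_i))$ \cite{james}, where $\phi_\omega$ is the density of $|\sqrt\omega+G_{11}|^2$. Let $\mathsf d$ be their one-point density at zero.

For a square matrix $B$,
\[
\sum_{i,j}\partial_{ij}\bar\partial_{ij}\log\det(BB^*+\epsilon)=\epsilon\big(\Tr(BB^*+\epsilon)^{-1}\big)^2.
\]
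At $B=G-A$, the expectation of this tends to $\mathsf d$ as $\epsilon\to0$. By the heat equation, $\mathsf d$ is the derivative at $t=1$ of $\E\log|\det(\sqrt tG-A)|^2=m\log t+\Phi(\Omega/t)$. Thus $\partial_\lambda\Phi(\lambda\Omega)|_{\lambda=1}=m-\mathsf d$.

Let $\ell_j$ be the Lagrange polynomials for the nodes $\omega_j$. By biorthogonality, $\mathsf d=\sum_je^{-\omega_j}p_j(0)$, where $p_j$ is the polynomial with $\int p_j\phi_\omega=\ell_j(\omega)$. The polynomial corresponding to $\omega^k$ is the monic Laguerre polynomial, whose value at zero is $(-1)^kk!$. Hence
\[
\mathsf d=\sum_je^{-\omega_j}\int_0^\infty e^{-v}\ell_j(-v)\,dv=\int_0^\infty dv\oint\frac{dv'}{2\pi i}\frac{e^{\Psi(v)-\Psi(v')}}{v-v'},
\]
where the contour encloses the points $-\omega_j$ but not $v$. Moving it to the line $\re v'=v_*$ gives $\mathsf d=v_*+\mathcal I$, with
\[
\mathcal I=\frac1{2\pi}\int_{-v_*}^\infty\int_\R\frac{e^{\Psi(v_*+x)-\Psi(v_*+iy)}}{x-iy}\,dy\,dx.
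\]

Since $\sum_j(v_*+\omega_j)^{-1}=1$, we have $v_*\le m$ and $b:=|\Psi''(v_*)|\in[1/m,1/v_*]$, and $\Psi^{(j)}=O(v_*^{1-j})$ near $v_*$. We may restrict the integral to $|x|,|y|\le m^{0.51}$. For $x$ this follows from concavity, and for $y$ from
\[
|e^{\Psi(v_*)-\Psi(v_*+iy)}|\le(1+y^2/v_*^2)^{-bv_*^2/2}.
\]
On this square the integrand is
\[
e^{-b(x^2+y^2)/2}\Big(\frac{1+O(L^Cm^{-0.94})}{x-iy}+\frac{\Psi'''(v_*)}6(x^2+ixy-y^2)\Big).
\]
The explicit terms integrate to zero by symmetry, so $\mathcal I=O(m^{-1/3})$.

When $\Omega$ is replaced by $\lambda\Omega$, we have $\lambda\partial_\lambda\max\Psi=m-v_*$, and $v_*$ increases as $\lambda$ decreases. Thus $\lambda\partial_\lambda(\Phi-\max\Psi)=O(m^{-1/3})$ for $0<\lambda\le1$. Integrate this from $\lambda=N^{-3}$ to $1$. At the lower end, both terms are within $O(1/m)$ of their values at $\Omega=0$; for $\Phi$, apply Cauchy--Schwarz to the Gaussian change of density. At $\Omega=0$,
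\[
\Phi-\max\Psi=\sum_{j\le m}\Gamma'(j)/\Gamma(j)-m\log m+m=O(1).
\]
Laplace's method, with the same bounds, gives $\log\int e^\Psi=\Psi(v_*)+\frac12\log(2\pi/b)+O(m^{-1/3})$. This completes the proof.
\end{proof}

\begin{proposition}\label{pr:last}
Let $\mathcal R=\log(Z_N/Z_{n_0})$. There are deterministic functions $c_N'$ such that $\E\|1_{\U_N}(\mathcal R-c_N')\|_{-s}^2\to0$.
\end{proposition}

\begin{proof}
We first sharpen Lemma \ref{le:two}. Let $W,W'$ be the two matrices of that lemma, in any case where $|z_1-z_2|\ge1/L$. Subscripts again denote time. Put $m_1=\lceil\sqrt N\rceil$ and $n_1=N-m_1$. The lemma gives $\Tr W_{n_1}W_{n_1}'\le N^{2-c}/m_1$ with probability $1-O(N^{-c})$. By the first formula in \eqref{eq:basic},
\[
W_n'\le(\Tr\Lambda_{n_1}'W_n')\,W_{n_1}',
\]
where $\Lambda'$ belongs to $z_2$. By Lemma \ref{le:one} and Markov's inequality, with probability $1-O(m^{-c})$ we have $\Tr\Lambda_{n_1}'W_n'\le mm_1$ and $\Tr W_nW_{n_1}'\le m\Tr W_{n_1}W_{n_1}'$. Together with the moment bound of Lemma \ref{le:one}, this gives
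\begin{equation}\label{eq:strong}
N^{-2}\Tr W_nW_n'\le N^{-c},\qquad\sum_i\big((W_n)_{ii}/N\big)^r\le N^{-c}
\end{equation}
with probability $1-O(m^{-c})$.

Fix separated points $z,w$. Let $\mathcal B\in\cF_n$ be an event of probability $1-O(m^{-c})$ on which \eqref{eq:strong} holds for all such pairs formed from $z$ and $w$. We also require $\cE_n$ at both points, as well as
\begin{equation}\label{eq:curv}
mN^{-2}\Tr W_n(u_n)^2=(1-t|z|^4)^{-1}+O(m^{-c}),
\end{equation}
which is provided by Lemma \ref{le:two}. We condition on $\cF_n$ and assume $\mathcal B$.

\emph{Removing $\cS$.} We claim that $Z_n/\bar Z_n=1+O(N^{-c})$ with probability $1-O(N^{-c})$, where $\bar Z_n=\E(Z_n\mid\cF_n)$. Reveal the columns $\sigma_{\cdot k}$, $k\in D$, one at a time. Each multiplies the conditional expectation of $Z_n$ by $1+N^{-1}\sum_i\hat S_{ii}(\sigma_{ik}^2-1)$. Here $\hat S\ge0$ has range in $\cK_n$, is independent of $\sigma_{\cdot k}$, and satisfies $\Tr\hat S(\Id/N+f_kf_k^*)=1$.

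For $l\in D\setminus\{k\}$, let $\mathcal Z$ be the conditional expectation regarded as a symmetric bilinear function of the covariance matrices of $y_k$ and $y_l$. Write the latter as $\Sigma_l+f_lf_l^*$, where $\E\Sigma_l=\Id/N$. Since $\mathcal Z(f_lf_l^*,f_lf_l^*)=0$,
\[
f_l^*\hat Sf_l\le\mathcal Z(f_lf_l^*,\Sigma_l)/\mathcal Z(f_lf_l^*,\Id/N),
\]
with $0/0=0$. The right side has mean at most one, so $\E\Tr\hat S\Lambda\le2m$. As $\hat S\le(\Tr\hat S\Lambda)W$, the claim follows from \eqref{eq:strong} and the Markov and von Bahr--Esseen inequalities.

\emph{Gaussian replacement.} Let the columns of $U$ be an orthonormal basis of $\cK_n$, and put
\[
G=\sqrt NU^*(x_k)_{k\in D},\qquad A=\sqrt NU^*(f_k)_{k\in D},\qquad M=\kappa m+AA^*.
\]
Then $UM^{-1}U^*=W/N$ and $Z_N/\bar Z_n=|\det(G-A)|^2/\int_0^\infty e^\Psi$.

Consider the pair of matrices $M^{-1/2}G$ at $z$ and $w$. It is a sum of independent centered vectors in real dimension $4m^2$. By \eqref{eq:strong}, the sum of their moments of order $2r\in(2,3)$ is $O(mN^{-c})$. Again by \eqref{eq:strong}, its real covariance matrix is within $m^CN^{-c}$ of the one obtained when $G(z),G(w)$ are replaced by independent standard complex Gaussian matrices $G'(z),G'(w)$. Lindeberg's method and smoothing bound the Prokhorov distance between the two laws by $m^CN^{-c}$. By Strassen's theorem there is a coupling in which $\|M^{-1/2}(G-G')\|\le N^{-c}$ at both points, with probability $1-O(N^{-c})$.

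We have
\[
\|(G'-A)^{-1}M^{1/2}\|\le1+\|(G'-A)^{-1}\|(\sqrt m+\|G'\|).
\]
Considering the distance of each column to the span of the others gives $\Pp(\|(G'-A)^{-1}\|>x)\le m^2/x^2$. So, with probability $1-O(N^{-c})$, $\mathcal R$ is within $N^{-c}$ of
\[
\mathcal R'=\log|\det(G'-A)|^2-\log\int_0^\infty e^\Psi.
\]
The same tail bound gives $\|\mathcal R'\|_4\le Cm\log N$.

\emph{Conclusion.} Given $\cF_n$, the variables $\mathcal R'(z)$ and $\mathcal R'(w)$ are independent. Lemma \ref{le:gauss} applies with $v_*=Nu_n$. By \eqref{eq:curv}, the conditional mean of $\mathcal R'(z)$ is $c_N'(z)+O(m^{-c})$, where
\[
c_N'(z)=c_m-\tfrac12\log\big(m(1-t|z|^4)\big)=O(\log N).
\]
Put $H(z)=\log N+\|\mathcal R(z)\|_4$, with the unconditional norm. Using H\"older's inequality on $\mathcal B^c$ and on the failure of the coupling, we obtain
\[
|\E(\mathcal R(z)-c_N'(z))(\mathcal R(w)-c_N'(w))|\le Cm^{-c}H(z)H(w).
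\]
For pairs that are not separated we use the bound $CH(z)H(w)$. For fixed $z$, the integral of $k_s(z-w)$ over such $w$ is $O(L^{-2s})$. Hence the expectation in the statement is at most $C(m^{-c}+L^{-2s})\int_\U H^2$. This tends to zero by Lemma \ref{le:crude}.
\end{proof}

\section{The Gaussian field}

We extend \eqref{eq:D} and \eqref{eq:C} to the plane as follows. In the term $|1-t\theta z_1\bar z_2|^2$, a point $z$ with $|z|>1$ is replaced by $1/\bar z$, while $\kappa(z)=0$ for such a point.

\begin{definition}
Let $h$ be the centered real Gaussian field on $\C$ with covariance kernel $\frac14\cC_1$. For $z,w\in\U$ this kernel is
\[
-\tfrac12\log|z-w|-\tfrac14\log\big(|1-\tau zw|^2-\tau^2\kappa(z)\kappa(w)\big)+\tfrac14(\mu-1-\tau^2)\kappa(z)\kappa(w).
\]
\end{definition}

The proofs in the next section construct $h$ as a limit in $H^{-s}$ on every disk. In particular, they show that the kernel is positive semidefinite.

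\begin{remark}
For the Ginibre ensemble with $K=\infty$ we have $\tau=0$ and $\mu=1$, and $h$ is the field of \cite{rv,webb}. For $K=\infty$ and $\tau\in\{0,1\}$ we recover the covariance of \cite{ces1,ces2}. The logarithmic singularity shows that $h$ is not an element of $L^2(\U)$, so the results below fail for $s=0$.
\end{remark}

\section{Convergence of the renormalized logarithm of the characteristic polynomial}\label{sec:conv}

We start inside the disk. Here we also show that the limit is independent of the large entries.

\begin{proposition}\label{pr:inside}
For every $s>0$, $1_\U g_N$ converges weakly to $1_\U h$ in $H^{-s}$. This remains true conditionally on events $\mathcal B_N\in\cS$ with $\inf_N\Pp(\mathcal B_N)>0$.
\end{proposition}

\begin{proof}
Put $M_{N,t}=1_{\U_N}\sum_{k\le\min(tN,n_0)}\zeta_k$. The set $\U\setminus\U_N$ has area $O(1/L)$, so it is negligible in $L^2$ by Lemma \ref{le:crude}. Propositions \ref{pr:first} and \ref{pr:last} then give
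\begin{equation}\label{eq:app1}
\E\|2\cdot1_\U g_N-M_{N,1}\|_{-s}^2\to0.
\end{equation}
Summing Corollary \ref{co:cov} over $k$ gives $\E M_{N,t}(z)M_{N,t}(w)=\cC_t(z,w)+o(1)$, uniformly over separated pairs. It also gives $\E M_{N,1}(z)^2\le C\log N$, and $\E M_{N,t}(z)^2\le C(t)$ for $t<1$. As before, pairs that are not separated contribute $O(L^{-2s}\log N)$ to the squared norm. Thus
\begin{equation}\label{eq:app2}
\limsup_{N\to\infty}\E\|M_{N,1}-M_{N,t}\|_{-s}^2\le\iint_{\U^2}k_s(z-w)|\cC_1-\cC_t|\,d^2z\,d^2w.
\end{equation}
Since $\cD_t^\theta\ge c|z_1-z_2|^2$, the right side tends to zero as $t\uparrow1$ by dominated convergence.

It remains to show that for fixed $t<1$, $M_{N,t}$ converges to the Gaussian field with covariance $\cC_t$. It is bounded in $L^2(\U\times\Pp)$, and hence tight in $H^{-s}$. For the same reason it suffices to test it against smooth real $\psi$ with compact support in $\U\setminus\R$. By \eqref{eq:zmom}, the variables $N\zeta_k(\psi)^2$, $k\le tN$, are uniformly integrable. So $\max_k|\zeta_k(\psi)|\to0$ in $L^2$. The weak law for martingale differences and Corollary \ref{co:cov} give
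\[
\sum_{k\le tN}\zeta_k(\psi)^2\to\iint\cC_t(z,w)\psi(z)\psi(w)\,d^2z\,d^2w
\]
in probability. The martingale central limit theorem for the filtration $\cF_k\vee\cS$ finishes the proof. Its hypotheses, as well as the approximations \eqref{eq:app1} and \eqref{eq:app2} up to a constant factor, are preserved by conditioning on $\mathcal B_N$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume that $\E|\chi|^2=1$, that $\E|\chi|^{2+\epsilon}<\infty$ for some $\epsilon>0$, and that $K$ is admissible. Normalize the phase of $\chi$ so that $\tau=\E\chi^2\ge0$. Then for every $s>0$ and $\varrho\ge1$,
\[
1_{\{|z|<\varrho\}}(h_N-\rho_N)\to1_{\{|z|<\varrho\}}h
\]
weakly in $H^{-s}$. In particular, $h_N-\rho_N$ converges weakly to $h$ in the space $\mathcal H^{-s}$ of \cite{webb} for every $s>0$.
\end{theorem}

\begin{proof}
\emph{Outside the disk.} For $v=1/z\in\U$, the field $g_N$ is the centered version of
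\[
\log|\mathsf q_N(v)|-\tfrac12\log\sum_{j\ge0}\mathsf p_j|v|^{2j}.
\]
Here $\mathsf p_0=1$, and $\mathsf p_j$ is the sum of the principal $j\times j$ subpermanents of $(\sigma_{ik}^2/N)$. We have $\E\mathsf p_j\le1$. Truncating $\sigma$ and computing the variance shows that $\mathsf p_j\to1$ in $L^1$. So the last logarithm converges in probability to a deterministic limit, and its $L^4(\Pp)$ norm is $O(\log\frac2{1-|v|})$. After centering, it tends to zero in $L^2(\U\times\Pp)$.

A nonnegative superharmonic function $S$ on $\U$ satisfies $\|S\|_{L^p(\U)}\le C_pS(0)$ for $p<2$. This follows from the Riesz representation, because the Poisson and Green kernels, normalized at the origin, are bounded in $L^p$. Let $1/2\le\varsigma<1$. Apply this bound on $\varsigma\U$ to the harmonic extension of $\log^+|\mathsf q_N|$ minus $\log|\mathsf q_N|$. Since $\mathsf q_N(0)=1$, we get
\[
\|\log|\mathsf q_N|\|_{L^p(\varsigma\U)}\le C_p\log\Big(1+\int_0^{2\pi}|\mathsf q_N(\varsigma e^{i\vartheta})|^2d\vartheta\Big).
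\]
By Theorem \ref{th:bcg}, the right side is $O(\log\frac2{1-\varsigma})$ in $L^2(\Pp)$. Now use H\"older's inequality on dyadic annuli. For every $p<2$, the expected $L^p$ norm of $\log|\mathsf q_N|$ on $\{1-\delta<|v|<1\}$ tends to zero with $\delta$, uniformly in $N$.

On smaller disks, Theorem \ref{th:bcg} gives convergence in law, and the bound above gives convergence of the means. Hence, jointly with the $\Theta_j^{(N)}$,
\begin{equation}\label{eq:out}
g_N(z)\to-\re\sum_{j\ge1}\frac{\Theta_j}{jz^j}
\end{equation}
in law in $L^p(\{1<|z|<\varrho\})$ for all $p<2$, and therefore in $H^{-s}$.

\emph{The joint law.} Take a subsequential limit of $(1_\U g_N,\Theta_1^{(N)},\Theta_2^{(N)},\dots)$. We claim that in this limit
\begin{equation}\label{eq:cross}
\E\,\Theta_jh(z)=-\tfrac12(z^j+\tau^j\bar z^j),\qquad z\in\U.
\end{equation}
For $k\in D$, define the row vectors $\mathsf a_0=e_k^*$ and
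\[
\mathsf a_i=\sum X_{kl_1}X_{l_1l_2}\cdots X_{l_{i-1}l_i}e_{l_i}^*,
\]
summed over distinct $l_1,\dots,l_i\le n$. For $k=n+1$, the $k$-th martingale increment of $\Theta_j^{(N)}$ is $j\mathsf a_{j-1}x_k$. Its covariance with $\zeta_k$ is
\begin{equation}\label{eq:cross2}
-\frac jN\,\E\big(z\,\mathsf a_{j-1}We_k+\tau\bar z\,\mathsf a_{j-1}\bar We_k\big)+O(N^{-3/2}).
\end{equation}

Let $z$ stay in a compact subset of $\U\setminus\R$, and let $n/N\to t\in(0,1)$. By symmetry,
\[
\E\,\mathsf a_iWe_k=n\,\E(\mathsf a_{i-1}'x_n)W_{nk},
\]
where the prime restricts the indices to be less than $n$. Put $V=W_{n-1}(\kappa m/N)$. As in Lemma \ref{le:two}, $W_{nk}=\alpha V_{nk}+\alpha'x_n^*Ve_k$, where $\alpha\to1$ and $\alpha'\to z$ in probability. By symmetry and the boundedness of $\|W\|$ and $\|V\|$, the variables $W_{nk}$, $V_{nk}$, and $x_n^*Ve_k$ are $O(N^{-1/2})$ in $L^2$. By Burkholder's inequality, $\mathsf a_{i-1}'x_n$ is $O(N^{-1/2})$ in $L^{2q}$. We may therefore replace $\alpha,\alpha'$ by their limits. Integrating over $x_n$ gives
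\[
\E\,\mathsf a_iWe_k=tz\,\E\,\mathsf a_{i-1}'Ve_k+o(1).
\]
Since $\E W_{kk}\to1$, the limit is $(tz)^i$. In the same way $\E\,\mathsf a_i\bar We_k\to(t\tau\bar z)^i$.

Summing \eqref{eq:cross2} shows that $\E\,\Theta_j^{(N)}M_{N,t}(z)\to-t^j(z^j+\tau^j\bar z^j)$. The variables $\Theta_j^{(N)}$ are bounded in $L^{2q}$, so \eqref{eq:app1} and \eqref{eq:app2} give \eqref{eq:cross}.

Let $\Theta_{j,\delta}$ be the average of $-2je^{ij\arg z}h(z)$ over $\{1-\delta<|z|<1\}$. On the unit circle the kernel of $h$ is $-\frac12\log|1-z\bar w|-\frac12\log|1-\tau zw|$. Hence $\E|\Theta_{j,\delta}|^2\to j$ as $\delta\to0$. By \eqref{eq:cross}, $\E\,\Theta_j\overline{\Theta_{j,\delta}}\to j$. Since $\E|\Theta_j|^2=j$, it follows that $\Theta_{j,\delta}\to\Theta_j$ in $L^2$.

So the limit in \eqref{eq:out} is a linear function of the interior limit, and the two are jointly Gaussian. Summing the series, with \eqref{eq:cross} and the covariances in Theorem \ref{th:bcg}, gives the kernel $\frac14\cC_1$ in the whole plane.
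\end{proof}

Let us finally return to $h_N$ itself and to its constant part.

\begin{corollary}
Let $\E|\chi|^2=1$ and $\E\chi^2\ge0$.
\begin{enumerate}
\item If $\E\chi=0$ and $\E|\chi|^4<\infty$, then $h_N$ converges to $h$ in the sense of Theorem \ref{th:main}, with $\mu=\E|\chi|^4-1$.
\item Suppose that $\chi$ is symmetric, that $\E|\chi|^{2+\epsilon}<\infty$ for some $\epsilon>0$, and that $\E|\chi|^4=\infty$. If $\psi\in C^1(\overline\U)$ is real and $\int_\U\kappa\psi\ne0$, for instance if $\psi=1$, then for every $A>0$,
\[
\sup_{x\in\R}\Pp\Big(\Big|\int_\U h_N\psi\,d^2z-x\Big|\le A\Big)\to0.
\]
Thus no deterministic centering makes $h_N$ tight. On the other hand, $h_N$ minus its circular average converges to $h$ minus its circular average.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part is the case $K=\infty$ of the theorem.

For the second part, fix a finite admissible $K$ and $\lambda\ne0$. Let $v_K$ be the variance of $h(\psi)$. The conditional statement of Proposition \ref{pr:inside} implies that $\E(e^{i\lambda g_N(\psi)}\mid\cS)\to e^{-\lambda^2v_K/2}$ in probability. Since $\rho_N$ is $\cS$-measurable,
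\[
\limsup_{N\to\infty}|\E e^{i\lambda h_N(\psi)}|\le e^{-\lambda^2v_K/2}.
\]
The variance $v_K$ equals $\frac\mu4(\int\kappa\psi)^2$ plus a term that does not depend on $K$, and $\mu\to\infty$ as $K\to\infty$. So the characteristic functions tend to zero away from the origin, and Esseen's concentration inequality gives the claim. The last assertion follows from Theorem \ref{th:main}, because $\rho_N$ is radial and circular averaging is bounded on $H^{-s}$.
\end{proof}

\begin{remark}
Symmetry was used only to ensure that $\E(\chi\mid\sigma)=0$, which makes $Z_0$ a permanent. The moment of order $2+\epsilon$ provides the polynomial error terms, which we need in order to discard a neighbourhood of the edge. We do not know whether Theorem \ref{th:main} holds without these two assumptions.
\end{remark}

\end{document}
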